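# Which Margins Can Data Augmentation Enforce?

Claude

*Autonomous unpublished manuscript*

## Abstract

Polynomially many noisy copies of each training point can force every linear separator to have a constant fraction of the best Euclidean margin. Robustness, however, is often measured in other norms. We ask for which $\ell_p$ norms such a guarantee is possible when the perturbations are chosen without looking at the feature vectors. The answer is that it is possible only for $p=1$ and $p=2$. For every other $p$ and every fixed fraction in $(0,1)$, the optimal number of copies per point in $d$ dimensions is $\exp(\Theta(d^{1-1/p}))$. Independent noise, whatever its distribution, needs $\exp(\Omega(d))$ copies. We also determine, up to constant factors, the best attainable fraction of the margin at every budget above a fixed polynomial in $d$.

## 1 Introduction

Data augmentation (DA) is a way to obtain robustness without changing the learning algorithm. One surrounds each example with perturbed copies, in the hope that any classifier fitting the copies must keep its decision boundary away from the example.

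Rajput et al. (2019) made this precise by studying the worst margin among all empirical risk minimizers (ERMs) of the augmented data. For linear classifiers and Euclidean margin, they showed that spherical noise whose radius is comparable to the margin needs exponentially many copies. Noise that is larger by a factor of about $\sqrt{d/\log d}$ needs only polynomially many. Large noise succeeds because of an asymmetry: the copies must block *every* hyperplane of small margin, but they need to spare only *one* hyperplane of large margin.

Rajput et al. define margin for a general $p$-norm, but their theorems concern $p=2$. The asymmetry is present in every norm, so one might expect that each norm has its own efficient noise distribution. We show that this is false, even when arbitrary dependence between the perturbations is allowed.

### 1.1 Contributions

We call a DA scheme *oblivious* if the joint law of its perturbations does not depend on the feature vectors. The scheme may know the labels and the exact value of the best margin. Our question is the following.

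> *For which $\ell_p$ norms can oblivious augmentation force a large margin on every ERM, and at what cost?*

Throughout, $1/p+1/q=1$ and
$$\kappa=1-\min\{q/2,\,2/q\}.$$
Polynomially many copies suffice for $p\in\{1,2\}$. Our results cover every other $p\in(1,\infty]$.

**The cost of a constant fraction.** For each fixed $c\in(0,1)$, forcing a fraction $c$ of the best margin takes $N=\exp(\Theta(d^{1-1/p}))$ copies per example. The exponent $1-1/p$ tends to $1/2$ as $p\to2$, so the Euclidean case is an isolated exception.

**The full trade-off.** With $N\ge d^{A}$ copies per example, where $A$ depends only on $p$, the best attainable fraction has order
$$\min\Big\{1,\ \Big(\frac{\log N}{d^{1-1/p}}\Big)^{\kappa}\Big\}.$$
For polynomial $N$, and up to logarithms, this is $d^{-(1/2-1/p)}$ when $p>2$ and $d^{-(1-1/p)(2/p-1)}$ when $p<2$. The worst norm between $\ell_1$ and $\ell_2$ is $\ell_{4/3}$, where the fraction is about $d^{-1/8}$.

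**Independent noise.** If the perturbations of each example are independent, then $\exp(\Omega(d))$ of them are needed, which is the cost of a deterministic net. For finite $p$, dependence therefore improves the power of $d$ in the exponent.

**Nonlinear classifiers.** All these bounds also hold for the respectful classifiers of Rajput et al.

### 1.2 Related Work

The closest work is Rajput et al. (2019), from which we take the worst-case margin and the idea of certifying it by a ball inside a convex hull. Their Euclidean result and a comparison of norms give a fraction of order $d^{-|1/2-1/p|}$. Their lower bounds for general schemes are polynomial, and their exponential lower bound concerns spherical noise of a prescribed radius. Charles et al. (2019) study adaptive, adversarial augmentation. Other analyses of DA concern feature learning (Shen et al., 2022) or the number of group elements needed for invariance (Tahmasebi et al., 2026).

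Franceschi et al. (2018) compare random and adversarial $\ell_p$ perturbations of a fixed classifier. For randomized smoothing, a $d^{-(1/2-1/p)}$ barrier is known when $p>2$ (Blum et al., 2020; Kumar et al., 2020; Yang et al., 2020). Those results concern a classifier averaged over noise at test time. They do not bound the size of an augmented training set.

Our problem is also related to random linear embeddings of $\ell_q^d$ into $\ell_\infty^N$. If all vectors must be preserved at once, nets give $N=e^{O(d)}$ (Gordon et al., 2007). If only one fixed vector must be preserved, $N=d$ suffices by max-stability (Andoni, 2017; Woodruff & Zhang, 2013). Augmentation leads to a mixed requirement: no vector may contract, and each fixed vector should expand little. We know of no earlier determination of its cost. For $q>2$, our exponent $(q-2)/q^2$ is the limit as $r\to\infty$ of the known exponent for the distortion of $\ell_q^d$ in $L_r$ (see Naor & Schechtman, 2016). Testing on random sparse vectors is standard in that theory.

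## 2 $\ell_p$ Margin via Oblivious Augmentation

Let $d\ge2$, and let $B_p$ be the unit ball of $\ell_p^d$. For $J\subseteq[d]$, the vector $w_J$ agrees with $w$ on $J$ and vanishes elsewhere. Let $\|w\|_{q,k}=\max_{|J|\le k}\|w_J\|_q$. For a finite list $Z$ of vectors, let
$$h_Z(w)=\max_{z\in Z}|\langle z,w\rangle|.$$
Unless stated otherwise, $p\in(1,\infty]\setminus\{2\}$ is fixed. Constants $C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $p$.

**Margin.** Let $S=\{(x_i,y_i)\}_{i\in[n]}\subseteq\mathbb R^d\times\{\pm1\}$ contain both labels. A pair $(w,b)$ with $w\ne0$ *separates* $S$ if $y_i(\langle w,x_i\rangle+b)\ge0$ for all $i$. Its $\ell_p$ margin on $S$ is $\min_i y_i(\langle w,x_i\rangle+b)/\|w\|_q$. Let $\gamma^*$ be the largest such margin, which we assume is positive.

**Definition 1.** The *worst-case margin* $\alpha_p(S,S')$ is the infimum of the $\ell_p$ margin on $S$ over all separators of $S\cup S'$. It is $-\infty$ if there is no separator.

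**Definition 2.** An *oblivious scheme of size $N$* draws offsets $(z_i^{(j)})_{i\in[n],j\in[N]}$ from a joint law depending only on $d$, $p$, $\gamma^*$ and the labels. It returns $S'=\{(x_i+z_i^{(j)},y_i)\}$. It *attains the fraction* $c\in(0,1]$ if, for every $S$,
$$\mathbb P\big(\alpha_p(S,S')\ge c\gamma^*\big)\ge0.99 .$$

Let $N_p(d,c)$ be the least size that attains $c$. Let $c_p(d,N)$ be the supremum of the fractions attained with size $N$.

**Question.** How do $N_p(d,c)$ and $c_p(d,N)$ depend on $d$ and $p$?

**Reduction to random polytopes.** The next two lemmas remove the data from the problem.

**Lemma 1.** *Let $Z$ be a random list of at most $N/2$ vectors. Suppose that for each $w^*$, with probability at least $0.99$,*
$$h_Z(w^*)\le A\|w^*\|_q\qquad\text{and}\qquad h_Z(w)\ge a\|w\|_q\ \text{ for all }w.$$
*Then giving every example the offsets $\pm(\gamma^*/A)Z$ attains the fraction $a/A$.*

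For $p=1$, the coordinate vectors give $N_1(d,1)\le2d$. For $p=2$, take $d^m$ standard Gaussian vectors, with $m>2$ fixed and $d$ large. The $\epsilon$-net theorem gives $a=\sqrt{2(m-2)\log d}$, and a union bound gives $A=\sqrt{2(m+1)\log d}$. Thus every fixed $c<1$ has polynomial cost. This is essentially the mechanism of Rajput et al.

For the converse, call a random list $Z$ *$\rho$-admissible* if it has the following properties.

- **(U)** For each $w$, we have $\mathbb P(h_Z(w)\le\|w\|_q)\ge0.98$.
- **(L)** For each $v\in B_p$, we have $\mathbb P(\rho v\in\operatorname{conv}(\pm Z))\ge0.95$.

**Lemma 2.** *Suppose a scheme attains $c$. Run it with $\gamma^*=1$ and $d$ labels of each sign, and let $Z$ list all $2dN$ offsets. Then $\frac12Z$ is $\frac c2$-admissible.*

Our lower bounds therefore hold already for $n=2d$. Our constructions work for all $n$.

## 3 Linear Classifiers

### 3.1 How Many Perturbations Are Necessary?

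**Theorem 1.** *If an oblivious scheme of size $N$ attains $c$, then*
$$c\le C\Big(\frac{\log(4dN)}{d^{1/q}}\Big)^{\kappa}.$$

The idea is as follows. Applying (U) to the coordinate vectors shows that, on most coordinates, all offsets are bounded by $1$. A list of $e^L$ such vectors responds to a random $k$-sparse sign vector with a value of order $\lambda\sqrt k$, up to an additive $O(L)$, where $\lambda$ does not depend on $k$. Admissibility asks for a response of order $k^{1/q}$. Since $q\ne2$, the two growth rates conflict unless $L$ has order $d^{1/q}$.

The next lemma is the form of this argument that we need.

**Lemma 3.** *Let $Z$ be $\rho$-admissible and let $G=\{i:h_Z(e_i)\le1\}$. Fix $k,k'\in[1,d]$. Independently of $Z$, let $I$ contain each coordinate independently with probability $k/d$, and let $\varepsilon$ be a uniform sign vector. Put $w=\varepsilon_{I\cap G}$.*

*(a) If $k\ge1700$, then $h_Z(w)\ge\rho k^{1/q}/8$ with probability at least $0.9$.*

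*(b) Let $Z_0$ be a sublist determined by $Z$, with $2|Z_0|\le e^L$ and $L\ge1$. With probability at least $0.86$,*
$$h_{Z_0}(w)\le C\Big(\sqrt{k/k'}\,\big(k'^{1/q}+L\big)+L\Big).$$

**Remark 1.** Crops, flips and rotations produce offsets that depend on the example being transformed. Call a scheme *pointwise* if the law of the offsets of $(x,y)$ depends on $(x,y)$ and on nothing else in $S$. Suppose it gives $\alpha_p\ge c$ with probability at least $0.99$ whenever $\gamma^*\ge1$. Then Theorem 1, and Theorem 4 below, hold for it as well. The proof is in Appendix B.3.

### 3.2 Dependent Perturbations

**Nearly maximal margin.** The exponent in Theorem 1 is attained for every fixed fraction.

**Theorem 2.** *For every fixed $c\in(0,1)$, as $d\to\infty$,*
$$\log N_p(d,c)=\Theta\big(d^{1-1/p}\big),$$
*with constants depending on $p$ and $c$.*

The upper bound is the case $k=d$ of the following lemma.

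**Lemma 4.** *For $\eta\in(0,1)$ and $k\in[d]$, there is a random list $Z$ such that:*

1. *always $\log|Z|\le C_{q,\eta}\,k^{1/q}\log(ed/k)$;*
2. *always $h_Z(w)\ge\|w\|_{q,k}$ for all $w$;*
3. *$\mathbb E\,(h_Z(w)-\|w\|_q)_+\le\eta\|w\|_q$ for each $w$.*

To sketch the proof, we round the derivative of $|u|^q/q$ to a coarse grid, using a different random threshold in each coordinate. This is dithered quantization (Schuchman, 1964). It replaces $\|w\|_q^q/q$ by a convex piecewise linear function. We keep all $d$ cyclic shifts of the thresholds. For *every* $w$, the average over the shifts is nearly exact, so some shift does not underestimate. For each *fixed* $w$, concentration shows that no shift overestimates by much. The offsets are rescaled subgradients of these functions, and sparse subgradients suffice.

The same proofs give a purely geometric statement.

**Corollary 1.** *Fix $q\in[1,\infty)\setminus\{2\}$ and $D>1$. Consider random linear maps $T:\mathbb R^d\to\mathbb R^N$ such that always $\|Tw\|_\infty\ge\|w\|_q$ for all $w$, and $\mathbb E\|Tw\|_\infty\le D\|w\|_q$ for each $w$. The least possible $N$ is $\exp(\Theta(d^{1/q}))$.*

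**Smaller budgets.** Theorem 1 is tight down to polynomial size.

**Theorem 3.** *There is $A=A(p)$ such that, for all $d\ge2$ and $N\ge d^A$,*
$$c_p(d,N)\asymp\min\Big\{1,\ \Big(\frac{\log N}{d^{1/q}}\Big)^{\kappa}\Big\}.$$

Lemma 4 handles the normal vectors whose largest coordinates carry enough of the norm. For the others, we add random sign vectors of a suitable density, supported on a shared family of random blocks. This second part is in the spirit of the inclusion theorems for random polytopes of Litvak et al. (2005) and Guédon et al. (2018).

### 3.3 Independent Perturbations

In both constructions, one random ordering of the coordinates is shared by many offsets. Some dependence of this kind is necessary.

**Theorem 4.** *Fix $c\in(0,1)$. There is $\eta=\eta(p,c)>0$ such that the following holds for large $d$. If an oblivious scheme attains $c$, and the $N$ offsets of each example are independent, then $N\ge e^{\eta d}$.*

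The offsets need not be identically distributed, and different examples may be coupled arbitrarily. The bound is tight up to the value of $\eta$: a deterministic $(1-c)$-net of $B_p$ has $e^{O(d)}$ points and attains $c$ by Lemma 1.

For the proof, independence turns (U) into a bound on the *sum* of the individual failure probabilities. Almost every offset must then fail very rarely, which limits both its largest coordinates and its Euclidean tail. The polynomially many exceptions are handled by Lemma 3.

## 4 Nonlinear Classifiers

Following Rajput et al. (2019), a classifier $f:\mathbb R^d\to\{\pm1\}$ is *respectful* of a data set if it assigns each label to the whole convex hull of the points with that label. Its $\ell_p$ margin on $S$ is $\min_i\operatorname{dist}_p(x_i,f^{-1}(-y_i))$.

**Theorem 5.** *Theorems 1–4 remain true if Definition 1 ranges over all classifiers respectful of $S\cup S'$.*

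## 5 Conclusion and Open Problems

Among the $\ell_p$ norms, oblivious augmentation can enforce a constant fraction of the margin at polynomial cost exactly when $p\in\{1,2\}$. For every other $p$, we found the order of the logarithm of the cost and the trade-off between cost and margin.

It remains open to characterize all norms with polynomial cost. Our lower bounds use about as many examples as dimensions, so the case $n\ll d$ may behave differently. They also do not cover schemes that adapt to the whole training set, and it would be useful to know how much adaptivity removes the barrier.

## A Mathematical Background

We use four standard facts. Below, $g$ is a standard Gaussian vector and $\varepsilon$ is a uniform sign vector.

**(F1) Bernstein's inequality.** Let $X$ be a sum of independent centered variables, each bounded by $b$ in absolute value, with total variance at most $V$. Then $\mathbb P(|X|>\sqrt{2Vx}+bx)\le2e^{-x}$. A hypergeometric variable of mean at most $\mu$, once centered, satisfies this bound with $V=\mu$ and $b=1$ (Hoeffding, 1963).

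**(F2) Gaussian comparison.** Let $X,Y$ be centered Gaussian vectors with at most $e^L$ coordinates. If $\mathbb E(X_a-X_b)^2\le\mathbb E(Y_a-Y_b)^2+V$ for all $a,b$, then $\mathbb E\max X_a\le\mathbb E\max Y_a+\sqrt{VL}$. This follows from the Sudakov–Fernique inequality after adding independent $\mathcal N(0,V/2)$ variables to $Y$; see also Chatterjee (2005).

**(F3) Paley–Zygmund bounds.** For a seminorm $h$ and a vector $z$,
$$\mathbb P\big(h(g)\ge\tfrac1{10}\mathbb Eh(g)\big)\ge0.27,\qquad \mathbb P\big(\langle z,\varepsilon\rangle\ge\tfrac12\|z\|_2\big)\ge\tfrac3{32}.$$
The first uses $\mathbb Eh^2\le3(\mathbb Eh)^2$, which follows from the Gaussian Poincaré inequality and $\mathbb Eh\ge\sqrt{2/\pi}\operatorname{Lip}(h)$. The second uses symmetry and $\mathbb E\langle z,\varepsilon\rangle^4\le3\|z\|_2^4$.

**(F4) The $\epsilon$-net theorem** (Haussler & Welzl, 1987; Blumer et al., 1989). Let $\epsilon,\delta\in(0,\frac12)$. Draw at least $C\epsilon^{-1}(d\log\frac1\epsilon+\log\frac1\delta)$ independent samples from any distribution on $\mathbb R^d$. With probability at least $1-\delta$, they meet every closed halfspace of measure at least $\epsilon$.

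We also need two elementary lemmas.

**Lemma 5.** *Let $\sigma:[d]\to\mathbb Z_d$ be a uniformly random bijection, and let $E\subseteq[d]$ have size $m\ge1$. For $0\le j\le d$, let $X$ be the largest number of points of $\sigma(E)$ in an arc of $j$ consecutive residues. With $\mu=mj/d$, we have $X\ge\mu$ and*
$$\mathbb EX\le\mu+C\sqrt{\mu\log(2m)}+C\log(2m).$$

*Proof.* The average over all arcs is $\mu$, so $X\ge\mu$. If $j\ge1$, some optimal arc starts at a point $\sigma(i)$ with $i\in E$. Given $\sigma(i)$, the number of other points in the arc starting there is hypergeometric with mean at most $\mu$. By (F1) and a union bound, $\mathbb P(X>1+\mu+\sqrt{2\mu x}+x)\le2me^{-x}$. Integrating this tail proves the claim. ∎

**Lemma 6.** *Let $a\ge1$. Let $Y$ be a finite sum of independent symmetric variables, each bounded by $a$ in absolute value. If $\mathbb Ee^Y\ge e^{3a}$, then $\mathbb P(Y\ge a)\ge e^{-3a}/4$.*

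*Proof.* We use the stopping argument of Hoffmann-Jørgensen (1974). Put $\beta=4\,\mathbb P(Y\ge a)$. Reveal the summands in order, and end a round whenever the partial sum has risen by at least $a$ since that round began. A round gains less than $2a$. By Lévy's inequality and symmetry, each round is completed with conditional probability at most $\beta$. Hence $\mathbb P(Y\ge2aj)\le\beta^j$ for $j\ge1$. If $\beta\le e^{-3a}$, then
$$\mathbb Ee^Y\le\sum_{j\ge0}e^{2a(j+1)}\beta^j\le\frac{e^{2a}}{1-e^{-a}}<e^{3a},$$
a contradiction. ∎

## B Proof of Results in Section 2 and Remark 1

### B.1 Proof of Lemma 1

Let $(w^*,b^*)$ be a separator of maximum margin, and work on the stated event. Each offset changes $\langle w^*,\cdot\rangle$ by at most $\gamma^*\|w^*\|_q$, so $(w^*,b^*)$ separates $S\cup S'$. Any separator $(w,b)$ of $S\cup S'$ satisfies, for all $i$,
$$y_i(\langle w,x_i\rangle+b)\ge(\gamma^*/A)\,h_Z(w)\ge(a/A)\,\gamma^*\|w\|_q.\qquad∎$$

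### B.2 Proof of Lemma 2

Take $v,w$ with $\|v\|_p=\|w\|_q=\langle v,w\rangle=1$. Either vector may be prescribed. Let $u_1=0$, and let $u_2,\dots,u_d$ be a basis of $w^\perp$. For $T>0$, put
$$S_T=\{(Tu_l+yv,\ y):l\in[d],\ y=\pm1\}.$$
Each $S_T$ has $\gamma^*=1$, so we may use the same random offsets for all of them. We will also use that if every event in a sequence has probability at least $0.99$, then infinitely many of them occur with probability at least $0.99$.

*Property (U).* With probability at least $0.99$, the augmented set has a separator $(w_T,b_T)$ with $\|w_T\|_q=1$ for infinitely many integers $T$. Separating $S_T$ means that
$$|T\langle w_T,u_l\rangle+b_T|\le\langle w_T,v\rangle\le1\qquad\text{for all }l.$$
Thus $|\langle w_T,u_l\rangle|\le2/T$ and $\langle w_T,v\rangle\ge0$, which imply $w_T\to w$.

Every $(x,y)\in S_T$ has $y(\langle w_T,x\rangle+b_T)\le2$. Each of its offsets $z$ therefore satisfies $y\langle w_T,z\rangle\ge-2$, and in the limit $y\langle w,z\rangle\ge-2$. Repeating the argument with $(-v,-w)$ gives $\mathbb P(h_Z(w)\le2)\ge0.98$.

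*Property (L).* With probability at least $0.99$, we have $\alpha_p\ge c$ for infinitely many $T\in\{1,\frac12,\frac13,\dots\}$. Work on this event.

Suppose $u\in\mathbb R^d$ satisfies $h_Z(u)<\langle u,v\rangle$, and take $\beta$ strictly between these two numbers. For small $T$, the pair $(u,\beta-\langle u,v\rangle)$ separates the augmented set. Its margin at the example $(v,1)$ is $\beta/\|u\|_q$. Letting $\beta$ decrease to $h_Z(u)$ gives $h_Z(u)\ge c\|u\|_q\ge c\langle u,v\rangle$.

For all other $u$, the inequality $h_Z(u)\ge c\langle u,v\rangle$ is immediate. Hence $cv\in\operatorname{conv}(\pm Z)$. This proves (L) for unit vectors $v$, and so for all $v\in B_p$. ∎

### B.3 Proof of Remark 1

Let $Z(x,y)$ list the offsets of $(x,y)$, and let $Z=Z(0,1)$. The proofs of Theorems 1 and 4 use the scheme only through an admissible list. It therefore suffices to show that $\frac12Z$ is $\frac c2$-admissible.

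Translate $S_T$ so that its example with $l=1$ and label $y$ lies at $x$. Apply the proof of (U) to the clean points together with the copies of this one example. It gives
$$\mathbb P\big(h_{Z(x,y)}(w)\le2\|w\|_q\big)\ge0.98\qquad\text{for all }x,y,w.$$
A sufficiently long vector $z$ satisfies $|\langle z,g\rangle|>2\|g\|_q$ with probability at least $2/3$. So there is $M=M(d,p)$ such that, for every $(x,y)$, we have $Z(x,y)\subseteq MB_p$ with probability at least $0.97$.

Now use the data $\{(0,1),(x,-1)\}$, where $x=Tg/\|g\|_p$ and $T$ is large. The list $Z$ is independent of $x$. Choose $w$ measurably from $Z$ to minimize $h_Z$ on the $\ell_q$ unit sphere. With probability at least $0.95$, all of the following hold:

- $\alpha_p\ge c$;
- $Z(x,-1)\subseteq MB_p$;
- $|\langle w,x\rangle|>M+1$.

Choose the sign of $w$ so that $\langle w,x\rangle<0$. If $h_Z(w)<c$, then $(w,h_Z(w))$ separates the augmented data with margin below $c$, a contradiction. Thus $cB_p\subseteq\operatorname{conv}(\pm Z)$ with probability at least $0.95$. ∎

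## C Proof of Results in Section 3.1

### C.1 Proof of Lemma 3

**(a)** By (U), $\mathbb E(d-|G|)\le0.02d$, so $|G|\ge d/2$ with probability at least $0.96$. On this event, Chebyshev's inequality gives $|I\cap G|\ge k/4$ and $|I|\le2k$, except with conditional probability $17/k\le0.01$.

Let $v=\varepsilon_I/|I|^{1/p}$, with $v=0$ if $I$ is empty. This vector lies in $B_p$ and is independent of $Z$. By (L), $\rho v\in\operatorname{conv}(\pm Z)$ with probability at least $0.95$. When all these events hold,
$$h_Z(w)\ge\rho\langle v,w\rangle=\rho\,\frac{|I\cap G|}{|I|^{1/p}}\ge\frac{\rho k^{1/q}}8.$$

**(b)** Let $W(J)=\mathbb E_g\,h_{Z_0}(g_J)$ and $\lambda=W(G)/\sqrt d$. By Jensen's inequality, $W$ is increasing in $J$. Note that $\lambda$ is determined by $Z$.

*Step 1: subsampling coordinates.* Condition on $Z$. Let $z,z'\in\pm Z_0$, and put $u=(z-z')_G$ and $\mu=(k/d)\|u\|_2^2$. Then $\|u_I\|_2^2$ is a sum of independent variables in $[0,4]$, with mean $\mu$ and variance at most $4\mu$. By (F1) and a union bound over at most $e^{2L}$ pairs, with probability at least $0.99$ all pairs satisfy
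$$\mu/2-CL\le\|u_I\|_2^2\le2\mu+CL.$$
Applying (F2) in both directions gives, on this event,
$$\tfrac12\lambda\sqrt k-CL\le W(I\cap G)\le2\lambda\sqrt k+CL.\tag{C.1}$$

*Step 2: bounding $\lambda$.* Let $I'$ be an independent random set of density $k'/d$. Since $\mathbb E\|g_{I'}\|_q^q\lesssim k'$, Markov's inequality and (U) give a constant $C_1$ such that
$$\mathbb P\big(h_{Z_0}(g_{I'})>C_1k'^{1/q}\big)\le0.03.$$
Now condition on $Z$. By (C.1) for $k'$, the monotonicity of $W$, and (F3), with probability at least $0.99\cdot0.27>1/4$ we have
$$h_{Z_0}(g_{I'})\ge\tfrac1{10}\big(\tfrac12\lambda\sqrt{k'}-CL\big).$$
The right side depends only on $Z$, so it exceeds $C_1k'^{1/q}$ with probability at most $0.12$. Thus $\lambda\sqrt{k'}\lesssim k'^{1/q}+L$ with probability at least $0.88$.

*Step 3: passing to signs.* Jensen's inequality gives $\mathbb E_\varepsilon h_{Z_0}(\varepsilon_J)\le\sqrt{\pi/2}\,W(J)$. By Markov's inequality, $h_{Z_0}(w)\le200\,W(I\cap G)$ with probability at least $0.99$. Combine this with (C.1) and Step 2. The total failure probability is at most $0.14$. ∎

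### C.2 Proof of Theorem 1

We show that every $\rho$-admissible list with $\rho\le1$, $2|Z|\le e^L$ and $L\ge1$ satisfies
$$\rho\lesssim R^{-\kappa},\qquad\text{where }R=d^{1/q}/L.\tag{C.2}$$
The theorem then follows from Lemma 2 with $L=\log(4dN)$.

We may assume $R\ge1$. With $Z_0=Z$, the two events of Lemma 3 intersect. Hence
$$\rho k^{1/q}\lesssim\sqrt{k/k'}\,\big(k'^{1/q}+L\big)+L\qquad\text{for all }k,k'\in[1,d],$$
where the case $k<1700$ is trivial.

If $q<2$, take $k=d$ and $k'=L^q$. This gives $\rho\lesssim R^{q/2-1}$. If $q>2$, take $k'=d$ and $k=d/R^2=L^2d^{1-2/q}$. This gives $\rho\lesssim Lk^{-1/q}=R^{2/q-1}$. ∎

## D Proof of Results in Section 3.2

Throughout this appendix, $\sigma$ is a uniformly random permutation of $[d]$. For $i,t\in[d]$, let $r(i,t)\in[d]$ be congruent to $\sigma(i)+t$ modulo $d$. For fixed $i$ this is a bijection in $t$, and for fixed $t$ it is a bijection in $i$.

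### D.1 Proof of Lemma 4

*Step 1: rounding.* Fix $\tau<1/(4q)$ with $1/\tau$ an integer. For $a\ge0$ and $r\in[d]$, let
$$Q_r(a)=\tau\lfloor a/\tau+1-r/d\rfloor.$$
If $a/\tau$ has integer part $m$ and fractional part $f$, then
$$Q_r(a)=\tau m+\tau\,\mathbf 1\{r\le\lfloor df\rfloor\}.\tag{D.1}$$
It follows that:

- the average of $Q_r(a)$ over $r$ lies in $[a-\tau/d,\,a]$;
- $Q_r(a)\ne0$ only if $r\le da/\tau$;
- $Q_r$ is nondecreasing, and $Q_r(1)=1$.

Define the even convex functions
$$\psi_r(u)=\int_0^{|u|}Q_r(v^{q-1})\,dv,\qquad\Psi_t(w)=\sum_i\psi_{r(i,t)}(w_i).$$
The conjugate $\Psi_t^*(z)=\sup_w(\langle z,w\rangle-\Psi_t(w))$ is finite and nonnegative on $[-1,1]^d$.

*Step 2: the list.* Put $s=k^{1/q}$ and $\omega(r)=2\log(e+r/s)$. The *weight* of $z$ at shift $t$ is
$$\omega_t(z)=\sum_{i:z_i\ne0}\omega(r(i,t)).$$
Let $B=C_1s\log(ed/k)$, where $C_1=C_1(q,\tau)$ is chosen in Step 3. Define
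$$Z=\Big\{\frac{z}{\Psi_t^*(z)+1/q}\ :\ t\in[d],\ z\in(\tau\mathbb Z\cap[-1,1])^d,\ \omega_t(z)\le B/\tau+\omega(d)\Big\}.$$
For each $t$, summing over all grid vectors gives
$$\sum_ze^{-\omega_t(z)}=\prod_{r=1}^d\Big(1+\frac2\tau(e+r/s)^{-2}\Big)\le e^{s/\tau}.$$
Hence $\log|Z|\le\log d+B/\tau+\omega(d)+s/\tau$. Since $\log d\le\log(d/k)+qs$, this proves property 1.

*Step 3: no vector contracts.* Let $u$ have at most $k$ nonzero coordinates and $\|u\|_q=1$. For $i$ in the support of $u$, put $a_i=|u_i|^{q-1}$ and
$$z^t_i=\operatorname{sign}(u_i)\,Q_{r(i,t)}(a_i).$$
Put $z_i^t=0$ elsewhere. Then $z^t$ is a grid vector, and $z_i^t$ is a subgradient of $\psi_{r(i,t)}$ at $u_i$.

We first bound the average weight. Write $x_i=s|u_i|$, so that $\sum_i x_i^q=k$ and $a_i=(s/k)x_i^{q-1}$. With sums taken over the support of $u$,
$$\frac1d\sum_t\omega_t(z^t)\le\sum_i\frac{a_i}\tau\,\omega\Big(\frac{da_i}\tau\Big)\le\frac{2s}{\tau k}\sum_ix_i^{q-1}\Big[\log\Big(e+\frac d{\tau k}\Big)+\log\big(1+x_i^{q-1}\big)\Big].$$
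Both $x^{q-1}$ and $x^{q-1}\log(1+x^{q-1})$ are at most $C(1+x^q)$. So the right side is at most $B$ for a suitable $C_1$.

Next,
$$\frac1d\sum_t\Psi_t(u)\ge\frac1q-\frac\tau d\|u\|_1\ge\frac1q-\tau.$$
Consequently some shift $t$ satisfies
$$\Psi_t(u)-\frac\tau B\,\omega_t(z^t)\ge\frac1q-2\tau.$$
Fix this $t$, and abbreviate $\phi_i=\psi_{r(i,t)}(u_i)$. Note that $\phi_i=0$ whenever $z_i^t=0$. Let
$$J_0=\{i:\ z_i^t\ne0,\ \phi_i\ge(\tau/B)\,\omega(r(i,t))\}.$$
Discarding the negative terms in the preceding inequality shows that $\sum_{i\in J_0}\phi_i\ge1/q-2\tau$.

If $z^t_{J_0}$ has weight at most $B/\tau$, put $J=J_0$. Otherwise, choose $J\subseteq J_0$ so that the weight of $z_J^t$ lies in $(B/\tau,\,B/\tau+\omega(d)]$. In that case $\sum_{i\in J}\phi_i\ge1$, by the definition of $J_0$.

In both cases $z=z_J^t$ meets the weight constraint. Equality in the Fenchel–Young inequality gives
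$$\langle z,u\rangle=\Psi_t^*(z)+\sum_{i\in J}\phi_i\ge\Psi_t^*(z)+\frac1q-2\tau.$$
The corresponding element of $Z$ therefore has inner product at least $1-2q\tau$ with $u$. Its support lies in that of $u$. Taking $u$ to be the normalized restriction of $w$ to its $k$ largest coordinates, we obtain
$$h_Z(w)\ge(1-2q\tau)\|w\|_{q,k}\qquad\text{for all }w.\tag{D.2}$$

*Step 4: a fixed vector expands little.* Fix $w$ with $\|w\|_q=1$. For $v\in(0,1)$, let $E_v=\{i:|w_i|>v\}$, so that $|E_v|\le v^{-q}$. Then
$$\Psi_t(w)=\int_0^1\sum_{i\in E_v}Q_{r(i,t)}(v^{q-1})\,dv.$$
Let $j_v$ be the threshold $\lfloor df\rfloor$ in (D.1) for $a=v^{q-1}$. Let $X_v$ and $\mu_v$ be the quantities of Lemma 5 for $E_v$ and $j_v$, taken to be zero if $E_v$ is empty. By (D.1), for every $t$ the integrand is at most $|E_v|v^{q-1}+\tau(X_v-\mu_v)$. Thus
$$\max_t\Psi_t(w)\le\frac1q+\Delta,\qquad\text{where }\Delta=\tau\int_0^1(X_v-\mu_v)\,dv\ge0.$$
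Since $j_v/d\le v^{q-1}/\tau$, we have $\mu_v\le1/(\tau v)$. Lemma 5 now gives
$$\mathbb E\Delta\lesssim\tau\int_0^1\Big(\sqrt{\frac{\log(2/v)}{\tau v}}+\log\frac2v\Big)dv\lesssim\sqrt\tau.$$
By the Fenchel–Young inequality, $|\langle z,w\rangle|\le\Psi_t^*(z)+1/q+\Delta$ for all $t$ and $z$. Therefore $h_Z(w)\le1+q\Delta$.

Finally, divide $Z$ by $1-2q\tau$. Property 2 follows from (D.2), and property 3 holds once $\tau$ is small enough in terms of $q$ and $\eta$. ∎

### D.2 Proof of Theorem 2 and Corollary 1

Apply Lemma 4 with $k=d$ and $\eta=(1-c)/100$. By Markov's inequality, Lemma 1 applies with $a=1$ and $A=2-c\le1/c$. This gives the upper bound in Theorem 2. The lower bound is Theorem 1.

For the corollary, identify $T$ with its list of rows $Z$. Lemma 4 gives the upper bound. Conversely, Markov's inequality shows that $Z/(50D)$ is $1/(50D)$-admissible, so (C.2) gives the lower bound. ∎

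### D.3 Proof of Theorem 3

The upper bound on $c_p(d,N)$ follows from Theorem 1.

For the lower bound, let $L\ge A_0\log d$, where $A_0=A_0(p)$ is large. Put $R=d^{1/q}/L$ and $c=R^{-\kappa}$. We construct a list with $2|Z|\le e^{C_2L}$ that satisfies Lemma 1 with $A\lesssim1$ and $a\gtrsim\min\{1,c\}$. Taking $L=(\log N)/C_2$ then proves the theorem.

If $R\le e$, Lemma 4 with $k=d$ suffices. Assume from now on that $R>e$.

*Step 1: the list.* Let $Z_1$ be given by Lemma 4 with $\eta=10^{-3}$ and $k=\lceil(L/\log R)^q\rceil$. Since $1\le L/\log R\le d^{1/q}$, we have $k\le d$ and $k^{1/q}\le2L/\log R$. Also $\log(ed/k)\lesssim\log R$. Thus $\log|Z_1|\lesssim L$.

Next, put
$$j=\lfloor dL^{1-q}\rfloor,\qquad J_t=\{i:r(i,t)\le j\},\qquad\delta=\min\{1,R^{2-q}\}.$$
Since $dL^{1-q}=R^qL\ge1$, we have $\frac12L^{1-q}\le j/d\le L^{1-q}$.

Let $\zeta^t$ be supported on $J_t$, with independent coordinates that equal $+1$ and $-1$ with probability $\delta/2$ each and vanish otherwise. Given $\sigma$, let $Z_2$ consist of $\lceil e^{3L}\rceil$ independent copies of $\zeta^t$ for each $t\in[d]$. Set $Z=Z_1\cup Z_2$.

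*Step 2: a fixed vector.* Fix $w$ with $\|w\|_q=1$. With probability at least $0.999$, we have $h_{Z_1}(w)\le2$.

Write $w=w'+w''$, where $w'$ holds the entries of absolute value above $1/L$. Then
$$\|w'\|_1\le L^{q-1},\qquad\delta\|w''\|_2^2\le L^{q-2}.$$
For $q<2$, the second bound follows from $\|w''\|_\infty\le1/L$. For $q>2$, it follows from $\|w\|_2^2\le d^{1-2/q}=(RL)^{q-2}$.

Apply Lemma 5, in the form $\mathbb EX\lesssim\mu+\log(2m)$, to the level sets of $|w'|$ and $|w''|$. Integrating over the levels gives
$$\mathbb E\max_t\|w'_{J_t}\|_1\lesssim\frac jd\|w'\|_1+\int_0^1\log\frac2v\,dv\lesssim1,$$
$$\mathbb E\max_t\delta\|w''_{J_t}\|_2^2\lesssim\frac jd\,\delta\|w''\|_2^2+\int_0^{1/L}v\log\frac2v\,dv\lesssim\frac1L.$$
With probability at least $0.998$, these two maxima are at most $C$ and $C/L$, respectively.

Condition on such a $\sigma$. Then $|\langle\zeta^t,w'\rangle|\le C$ always. Apply (F1) to $\langle\zeta^t,w''\rangle$ with $V=C/L$, $b=1/L$ and $x=5L$. A union bound over $Z_2$ shows that $h_{Z_2}(w)\lesssim1$, except with probability $0.001$.

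*Step 3: all vectors.* By (F4), the following holds with probability at least $0.999$. For every $t$, the list $Z_2$ meets each closed halfspace that contains $\zeta^t$ with probability at least $e^{-L}$, given $\sigma$. Work on this event.

Let $\|w\|_q=1$. If $\|w\|_{q,k}\ge c/2$, then $h_{Z_1}(w)\ge c/2$ and we are done. Otherwise, let $u$ be obtained from $w$ by setting its $k$ largest coordinates to zero. Then $\|u\|_q\ge1/2$ and $\|u\|_\infty\le ck^{-1/q}$. The numbers $y_i=(L/c)|u_i|$ therefore satisfy
$$y_i\le\log R,\qquad\sum_iy_i^q\ge\Big(\frac L{2c}\Big)^q.$$
Let $\Lambda(y)=\log(1+\delta(\cosh y-1))$. We claim that
$$\sum_i\Lambda(y_i)\gtrsim L^q.\tag{D.3}$$

Suppose first that $q>2$, so that $\delta=c^q$. We have $\cosh y-1\gtrsim y^q$ for all $y\ge0$, and $\delta y_i^q\le R^{2-q}\log^qR\lesssim1$. Hence $\Lambda(y_i)\gtrsim\delta y_i^q$, and summing gives (D.3).

Suppose next that $q<2$, so that $\delta=1$ and $\Lambda(y)\gtrsim\min\{y^2,y\}$. If the indices with $y_i\le1$ carry at least half of $\sum_i y_i^q$, then Hölder's inequality gives
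$$\sum_{y_i\le1}y_i^2\gtrsim d^{1-2/q}(L/c)^2=L^q.$$
Otherwise,
$$\sum_{y_i>1}y_i\gtrsim(\log R)^{1-q}R^{q\kappa}L^q\gtrsim L^q.$$
This proves (D.3).

Each coordinate lies in a fraction $j/d$ of the blocks $J_t$. So there is a constant $\beta=\beta(q)\in(0,\frac16]$ such that, for some $t$,
$$\log\mathbb E\exp\big((L/c)\langle\zeta^t,u\rangle\big)=\sum_{i\in J_t}\Lambda(y_i)\ge3\beta L.$$
Choose $A_0\ge1/\beta$, so that $\beta L\ge\log R>1$. Lemma 6 then applies with $a=\beta L$. The variable $\langle\zeta^t,w-u\rangle$ is symmetric and independent of $\langle\zeta^t,u\rangle$. Therefore
$$\mathbb P\big(\langle\zeta^t,w\rangle\ge\beta c\big)\ge\tfrac18e^{-3\beta L}\ge e^{-L}.$$
It follows that $h_{Z_2}(w)\ge\beta c$.

The failure probabilities in Steps 2 and 3 sum to less than $0.01$, so Lemma 1 applies. ∎

## E Proof of Results in Section 3.3

We prove Theorem 4. Let $Z$ be the $\rho$-admissible list from Lemma 2, where $\rho=c/2$. Since $|Z|=2dN$, it suffices to derive a contradiction from $\log|Z|\le\eta d$, for small $\eta$ and large $d$. We write $o(1)$ for quantities that tend to zero, uniformly, as $\eta\to0$ and $d\to\infty$.

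*Step 1: most offsets rarely fail.* Let $w_j$ be uniform among the vectors in $\{0,\pm1\}^d$ with exactly $j$ nonzero entries. For a fixed vector $z$, define
$$\pi(z)=\max_{j\in[d]}\mathbb P\big(|\langle z,w_j\rangle|>j^{1/q}\big).$$
Fix $w$ and one example. Let $p_1,\dots,p_N$ be the probabilities that the corresponding elements of $Z$ satisfy $|\langle z,w\rangle|>\|w\|_q$. By independence and (U), $\prod_l(1-p_l)\ge0.98$, so $\sum_lp_l\le0.021$.

Averaging over $w_j$, and summing over $j$ and the examples, gives $\mathbb E\sum_{z\in Z}\pi(z)\le d^2$. So, with probability at least $0.99$,
$$\sum_{z\in Z}\pi(z)\le100d^2.\tag{E.1}$$

Order $Z$ as $z_1,z_2,\dots$ by decreasing $\pi$. Let $Z_0$ consist of the first $d^{10}$ elements, or all of $Z$ if it is shorter. Assume (E.1), fix $m>d^{10}$, and put $s=\lfloor\frac16\log m\rfloor$. For large $d$,
$$\pi(z_m)\le100d^2/m<e^{-3s},\qquad\log(2ed)\le s\le\eta d.$$

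*Step 2: the shape of such an offset.* Write $z_m=z'+z''$, where $z'$ holds the $s$ entries of largest absolute value. Put $H=\log(2ed/s)$ and $j=\lfloor s/H\rfloor$, so that $s/(2H)\le j\le s$.

The vector $w_j$ selects the $j$ largest entries of $z_m$, with matching signs, with probability at least $(j/(2ed))^j$. This is at least $e^{-2s}$, because
$$j\log(2ed/j)\le(s/H)(H+\log H)\le2s.$$
Since $\pi(z_m)<e^{-2s}$, these $j$ entries have $\ell_1$ norm at most $j^{1/q}$. Consequently
$$s\|z''\|_\infty\le\|z'\|_1\le(s/j)\,j^{1/q}\le2Hs^{1/q}=o(1)\,d^{1/q}.\tag{E.2}$$
If $q<2$, this also gives
$$\sqrt s\,\|z''\|_2\le\sqrt{sd}\,\|z''\|_\infty\le2H(s/d)^{1/q-1/2}d^{1/q}=o(1)\,d^{1/q}.\tag{E.3}$$

If $q>2$, we use a grouping argument as in Montgomery-Smith (1990). Sort the entries of $z_m$ by decreasing absolute value and deal them cyclically into $s$ groups. Each group has squared Euclidean norm at least $\|z''\|_2^2/s$. Applying (F3) to each group shows that $\langle z_m,w_d\rangle\ge\frac12\sqrt s\|z''\|_2$ with probability at least $(3/32)^s>e^{-3s}$. Hence
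$$\sqrt s\,\|z''\|_2\le2d^{1/q}.\tag{E.4}$$

*Step 3: a direction missed by every offset.* Fix $\delta\in(0,1]$, and take the vector $w$ of Lemma 3 with $k=\delta d$. Let $\chi=1$ if $q>2$, and $\chi=0$ if $q<2$.

Condition on $Z$ satisfying (E.1). For $m>d^{10}$, apply (F1) with $x=2\log m\le24s$. Except with probability $2m^{-2}$,
$$|\langle z_m,w\rangle|\lesssim\|z'\|_1+\sqrt{\delta s}\,\|z''\|_2+s\|z''\|_\infty.$$
By (E.2)–(E.4) and a union bound, with probability at least $0.99$ every $z\in Z\setminus Z_0$ satisfies
$$|\langle z,w\rangle|\le\big(C\chi\sqrt\delta+o(1)\big)d^{1/q}.$$
Lemma 3(b) gives the same bound on $Z_0$ with probability at least $0.86$. Here we use $L=\log(2d^{10})$, with $k'=1$ if $q<2$ and $k'=d$ if $q>2$.

These events, (E.1), and the event of Lemma 3(a) hold together with positive probability. Therefore
$$\rho\,\delta^{1/q}/8\le C\chi\sqrt\delta+o(1).$$
If $q<2$, take $\delta=1$. If $q>2$, choose $\delta$ so small that $C\sqrt\delta<\rho\delta^{1/q}/16$. In both cases we reach a contradiction for small $\eta$ and large $d$. ∎

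## F Proof of Results in Section 4

We prove Theorem 5. If a respectful classifier of $S\cup S'$ exists, the two convex hulls are disjoint, so there is a strict linear separator. Adding a small positive multiple of it to any linear separator gives a strict separator, and strict separators are respectful. The worst-case respectful margin is therefore at most $\alpha_p(S,S')$. Hence all the impossibility bounds carry over.

For the constructions, multiply the offsets of Lemma 1 by $1-\eta$, where $\eta>0$ is arbitrarily small. The hyperplane of maximum margin then separates $S\cup S'$ strictly, so a respectful classifier exists. The inequality $h_Z\ge a\|\cdot\|_q$ says that $aB_p\subseteq\operatorname{conv}(\pm Z)$. Every respectful classifier therefore equals $y_i$ on $x_i+(1-\eta)(a/A)\gamma^*B_p$, which gives the required margin. ∎
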